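# Reusing Trajectories in Policy Gradients Has a Sharp Stability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

*Policy gradient* (PG) methods can save samples by reusing the trajectories of their last $\omega$ iterations. For the RT-PG algorithm, Montenegro et al. (2026) showed that $\widetilde O(Dd\,\epsilon^{-2}\omega^{-1})$ trajectories suffice to reach $\|\nabla J\|^2\le\epsilon$. Here $d$ is the number of parameters and $D$ bounds the second moment of the importance weights. The factor $d$ pays for the *target bias*, which comes from the dependence of the current policy on the reused data. We ask when this bias actually builds up. The answer is governed by $\Gamma=\zeta^2\omega d/N$, where $\zeta$ is the step size and $N$ the batch size. Up to logarithms, if $\Gamma\lesssim 1/D$, both $d$ and $D$ disappear from the convergence rate. If $\Gamma\gtrsim1$, the algorithm can keep overfitting its own window, and its error floor is $d$ times larger. For constant $D$, this determines the worst-case sample complexity of RT-PG up to logarithms. As the window grows, the complexity decreases, then *increases*, and then decreases again.

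## 1. Introduction

PG methods maximize the expected return $J(\theta)$ of a parametric policy by stochastic gradient ascent. On-policy methods reach $\|\nabla J(\theta)\|^2\le\epsilon$ with $O(\epsilon^{-2})$ trajectories. Reusing past *gradients* lowers this to $O(\epsilon^{-3/2})$ (Xu et al., 2020), even when the *importance weights* (IWs) have unbounded variance (Paczolay et al., 2024). Neither rate depends on the dimension $d$.

Reusing past *trajectories* is harder to analyze, because the policy being evaluated was trained on them (Eckman & Feng, 2018; Lin et al., 2025). Zheng et al. (2026) give upper bounds for experience replay with a bias term that grows with the buffer. Montenegro et al. (2026) control the bias by uniform convergence. Their guarantee for RT-PG improves linearly with the window $\omega$ and reaches $\widetilde O(Dd/\epsilon)$ under full reuse. It carries the factor $Dd$ at every window size, and they leave the removal of both factors open.

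Uniform convergence allows the iterate to sit wherever the stored data are most misleading. It does not say whether gradient ascent can reach such a point, or keep reaching new ones as the data are replaced. This motivates our question:

<p align="center"><i>When does a PG method overfit its own window, and can a longer window make it slower?</i></p>

| Window | Previous upper bound | Tight rate **(this work)** | A longer window |
|---|---|---|---|
| $1\le\omega\le(d\epsilon)^{-1/2}$ | $d\,\epsilon^{-2}\omega^{-1}$ | $\epsilon^{-2}\omega^{-1}$ | helps |
| $(d\epsilon)^{-1/2}\le\omega\le\epsilon^{-1/2}$ | $d\,\epsilon^{-2}\omega^{-1}$ | $d\,\omega\,\epsilon^{-1}$ | **hurts** |
| $\epsilon^{-1/2}\le\omega\le\epsilon^{-1}$ | $d\,\epsilon^{-2}\omega^{-1}$ | $d\,\epsilon^{-2}\omega^{-1}$ | helps |

*Table 1. Worst-case sample complexity of RT-PG with constant step size, constant $D$, $d\le1/\epsilon$, and the best batch size. Logarithms are omitted.*

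**Original Contributions.** We answer the question for the unmodified RT-PG algorithm.

- **Localized Concentration:** The dimension affects the estimation error only through the distance traveled during the window (Section 3).
- **Stability Threshold:** Below a threshold on $\zeta^2\omega d/N$, the rate is free of $d$ and $D$. Above it, we construct a smooth problem on which the factor $d$ is attained, although every IW is close to one (Section 4).
- **Sample Complexity:** We derive Table 1. We also show that clipping the steps gives its first row with no assumption on the IW variance (Section 5).

## 2. Background and Notation

**Policy Gradients.** A policy with parameter $\theta\in\mathbb R^d$ induces a density $p_\theta$ over finite-horizon trajectories $\tau$, and $J(\theta)=\mathbb E_{p_\theta}[R(\tau)]$. Let $g_\theta(\tau)$ be the REINFORCE or GPOMDP estimator, so that $\mathbb E_{p_\theta}[g_\theta]=\nabla J(\theta)$. Norms are Euclidean or operator norms.

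**Assumption 2.1 (Regularity).** The quantities $|R|$, $\|\nabla\log p_\theta\|$, $\|\nabla^2\log p_\theta\|$, $\|g_\theta\|$ and $\|\nabla g_\theta\|$ are everywhere at most $1$.

**Assumption 2.2 (Bounded $\chi^2$ Divergence).** $\chi^2(p_\theta\|p_{\theta'})\le D-1$ for all $\theta,\theta'$.

These are the assumptions of Montenegro et al. (2026), after rescaling rewards and parameters. The first implies $|J|\le1$, $\|\nabla J\|\le1$ and $\|\nabla^2J\|\le2$.

**RT-PG.** The algorithm runs for $K$ iterations with step size $\zeta\le1/4$ and window $\omega\le K$. Full reuse is the case $\omega=K$. Iteration $k$ collects $N$ trajectories $\tau_{k,j}\sim p_{\theta_k}$. With $\omega_k=\min\{\omega,k\}$, $k_0=k-\omega_k+1$ and $n_k=N\omega_k$, it updates $\theta_{k+1}=\theta_k+\zeta\hat g_k$, where
$$
\hat g_k=\frac1{n_k}\sum_{i=k_0}^k\sum_{j=1}^N\frac{p_{\theta_k}(\tau_{i,j})\,g_{\theta_k}(\tau_{i,j})}{(1-\lambda_k)p_{\theta_i}(\tau_{i,j})+\lambda_kp_{\theta_k}(\tau_{i,j})}.
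$$
This is the *multiple power mean* (MPM) estimator. The output is a uniformly random iterate, so its error is
$$
\mathcal E=\frac1K\sum_{k=1}^K\mathbb E\|\nabla J(\theta_k)\|^2 .
$$

**Notation.** Let $\iota=\log(8dDNK/\zeta)$ and $L=\lceil C_0\iota\rceil$, where $C_0$ is a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. We allow any deterministic coefficients with
$$
\sqrt{d/(Dn_k)}\le\lambda_k\le\min\big\{1,\sqrt{dL/(Dn_k)}\big\},\tag{1}
$$
which includes those of the original analysis. We call
$$
\Gamma=\zeta^2\omega d/N
$$
the *reuse gain*.

## 3. Localized MPM Concentration

The oldest parameter in the window, $\theta_{k_0}$, is fixed before any of the stored trajectories is drawn. It therefore has no target bias, and we measure the bias by the distance from it. Let $e_k=\hat g_k-\nabla J(\theta_k)$ and $r_k=\sum_{i=k_0}^{k-1}\|\theta_{i+1}-\theta_i\|$.

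**Theorem 3.1 (Localized Concentration).** *Under Assumptions 2.1 and 2.2, with probability at least $1-1/(NK)$, for every $k\le K$:*

*(i) if $r_k\le1$, then $\|e_k\|^2\le L^2(1+d\,r_k^2)/n_k$;*

*(ii) in all cases, $\|e_k\|^2\le L^2Dd/n_k$.*

*Part (i) needs neither Assumption 2.2 nor the lower bound in (1). It holds for any history-dependent update rule.*

Part (ii) is the known bound, which we reprove for completeness. Part (i) applies localized gradient concentration (Xu & Zeevi, 2020) to adaptively collected data, with a center that moves with the window.

Part (i) suggests a feedback loop. A gradient error of size $e$, sustained over one window, moves the iterate by $\zeta\omega e$. That movement permits a new error of size $\zeta\omega e\sqrt{d/(N\omega)}=\sqrt\Gamma\,e$. Errors should thus die out for small $\Gamma$, and may sustain themselves for large $\Gamma$. The next section proves both statements.

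## 4. The Stability Threshold

**Theorem 4.1 (Below the Threshold).** *Under Assumptions 2.1 and 2.2, if $\Gamma\le1/(2DL^2)$, then*
$$
\mathcal E\le\frac4{\zeta K}+\frac{L^3}{N\omega}.
$$
*For arbitrary $\Gamma$, the bound holds with its second term multiplied by $Dd$.*

Below the threshold, the bound matches, up to logarithms, the one for $N\omega$ fresh on-policy trajectories per iteration. The second statement recovers the guarantee of Montenegro et al. (2026). Our main result shows that its factor $d$ is attained above the threshold.

**Theorem 4.2 (Above the Threshold).** *Let $D=2$, $N\ge d\ge L^{11}$ and $\Gamma\ge L^{55}$. There is a problem with horizon one and two actions, satisfying Assumptions 2.1 and 2.2, on which*
$$
\mathcal E\ge\frac{d}{L^{47}N\omega}.
$$
*All its likelihood ratios lie within $L^{-14}$ of $1$.*

The number of iterations enters only through logarithms, so this is an error floor and not a transient effect. The theorem also holds for the divergence-adaptive batch weights $\alpha_{i,k}\propto(1+\chi^2(p_{\theta_k}\|p_{\theta_i}))^{-1/2}$ suggested by Montenegro et al. (2026), when the divergences are exact (Remark B.3).

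**The Construction.** One coordinate acts as a clock. Along it, $J$ is periodic, with a long rise and a short drop, and exact gradient ascent would stop at the top of the rise.

During the rise, the other coordinates record the mean of the states in the window and expand it into a codeword. The codeword selects a function whose true mean is zero but whose mean over the window is about $\sqrt{d/(N\omega)}$. This spurious return carries the clock across the drop. The iterate then either stays at a non-stationary point or starts another period and records the new window.

Storing the sample in the iterate is an idea from lower bounds for nonsmooth convex optimization on a fixed dataset (Amir et al., 2021; Schliserman et al., 2025; see also Feldman, 2016). Overfitting by correlation with an empirical mean is standard in adaptive data analysis (Blum & Hardt, 2015). Here the smoothness must not depend on $d$, and the mechanism must restart itself within a bounded objective.

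The remaining terms of Theorem 4.1 are necessary for elementary reasons.

**Proposition 4.3 (Optimization and Noise Terms).** *Let $D=2$, $K\ge2$ and $\zeta\omega\ge1/4$. There are problems satisfying Assumptions 2.1 and 2.2 with $\mathcal E\ge c/(\zeta K)$ and with $\mathcal E\ge1/(LN\omega)$, respectively.*

## 5. Sample Complexity

Fix $D=2$ and $\zeta=1/4$. Let $S(\omega)$ be the least $NK$, over $N\ge d$ and $K\ge\omega$, for which $\mathcal E\le\epsilon$ on every problem satisfying the assumptions. A batch size of order at least $d$ is also required in the original analysis.

**Theorem 5.1 (RT-PG Sample Complexity).** *For sufficiently small $\epsilon$ and all $d,\omega\le1/\epsilon$,*
$$
S(\omega)=\widetilde\Theta\left(\max\left\{\frac1{\omega\epsilon^2},\ \min\left\{\frac{d\omega}{\epsilon},\frac d{\omega\epsilon^2}\right\}\right\}\right).
$$

The rate has a local minimum $\sqrt d\,\epsilon^{-3/2}$ at $\omega=(d\epsilon)^{-1/2}$. It rises to $d\,\epsilon^{-3/2}$ at $\omega=\epsilon^{-1/2}$ and then falls to $d/\epsilon$. In particular, no sharper analysis can remove $d$ from the full-reuse rate of RT-PG.

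Limiting the step length breaks the feedback loop, and makes Assumption 2.2 unnecessary.

**Proposition 5.2 (Clipped Steps).** *Suppose only Assumption 2.1, and let $\omega\le1/\epsilon$. Run RT-PG with $\zeta=1/4$ and $0\le\lambda_k\le\min\{1,\sqrt{d/n_k}\}$, shortening each step to length at most $1/(\omega\sqrt d)$. Return the first $\theta_k$ with $k\ge\omega$ and $\|\hat g_k\|\le\sqrt\epsilon/2$. For suitable $N,K$ with*
$$
NK=\widetilde O\big(\epsilon^{-2}\omega^{-1}+\sqrt d\,\epsilon^{-3/2}\big),
$$
*it returns a point with $\|\nabla J\|^2\le\epsilon$ with probability at least $1-1/(NK)$.*

**Comparison with the Existing Lower Bound.** The $\Omega(\epsilon^{-3/2})$ bound of Paczolay et al. (2024) covers a class of algorithms. However, its dimension is polynomial in $1/\epsilon$, it does not enforce Assumption 2.2, and it does not involve a window. Ours is specific to RT-PG and is tight jointly in $d$, $\omega$ and $\epsilon$.

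**Limitations.** The threshold is located only up to large powers of a logarithm, which we have not optimized. We do not show that the factor $D$ in the condition of Theorem 4.1 is necessary. The hard problem is artificial and depends on $N\omega$ and $L$, so the results do not predict the behavior on a particular benchmark.

## 6. Conclusion

In the worst case, the target bias of RT-PG is an instability governed by $\zeta^2\omega d/N$. Below the threshold, trajectory reuse gives its linear speed-up at no cost in the dimension. Above it, the full uniform-convergence penalty can be incurred, which makes the sample complexity non-monotone in the window. The sharp dependence on $D$ remains open, as does the occurrence of the instability for common policy classes.

## A. Proofs of Section 3

We use two inequalities for martingale differences $X_1,\dots,X_n$ with $\|X_i\|\le b$.

- **(P)** (Pinelis, 1994, Theorem 3.5.) In any Euclidean space, $\|\frac1n\sum X_i\|\le b\sqrt{2\ell/n}$ with probability at least $1-2e^{-\ell}$.
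- **(F)** (Freedman, 1975.) If the $X_i$ are real with conditional variances at most $V$, then $\frac1n\sum X_i\le\sqrt{2V\ell/n}+2b\ell/(3n)$ with probability at least $1-e^{-\ell}$.

Also, any subset of a ball of radius $e^{C\iota}$ in $\mathbb R^p$ contains an $e^{-C\iota}$-net of itself with $e^{O(p\iota)}$ points. Trajectories are always ordered chronologically.

**Proof of Theorem 3.1.** Fix $k$ and write $n=n_k$, $\lambda=\lambda_k$. For a target $\theta$ and $\tau\sim p_{\theta_i}$, let $\varrho=p_\theta(\tau)/p_{\theta_i}(\tau)$ and $\tilde\varrho=\varrho/(1-\lambda+\lambda\varrho)$. Since $\|\nabla\log\tilde\varrho\|\le\|\nabla\log p_\theta\|\le1$, we have
$$
\tilde\varrho\le\max\{1,\varrho\},\qquad\tilde\varrho\le1/\lambda,\qquad|\varrho-\tilde\varrho|=\lambda\tilde\varrho|\varrho-1|,\qquad\|\nabla_\theta(\tilde\varrho g_\theta)\|\le2\tilde\varrho.\tag{2}
$$

**Part (i): Short Paths.** Condition on the history before batch $k_0$ is drawn. This fixes $\theta_{k_0}$ and the unit ball $\mathcal B$ around it. For $\theta\in\mathcal B$, let
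$$
X_{i,j}(\theta)=\mathbf 1\{\theta_i\in\mathcal B\}\,\tilde\varrho\,g_\theta(\tau_{i,j}).
$$
Let $M(\theta)$ be the window average of these terms minus their conditional means. Because $|\log\varrho|\le\|\theta-\theta_i\|$, (2) shows that $X_{i,j}$ is bounded by $e^2$ and is $2e^2$-Lipschitz on $\mathcal B$.

Apply (P) to $M(\theta_{k_0})$ with $\ell=C\iota$. Apply it also to $M(\theta)-M(\theta_{k_0})$ with $\ell=Cd\iota$, for each $\theta$ in a $1/n$-net of $\mathcal B$. Extending from the net by Lipschitz continuity, with probability at least $1-e^{-3\iota}$,
$$
\|M(\theta)\|\le C\sqrt{\iota/n}+C\|\theta-\theta_{k_0}\|\sqrt{d\iota/n}\qquad\text{for all }\theta\in\mathcal B.
$$
If $r_k\le1$, all the indicators equal one and $\|\theta_k-\theta_i\|\le r_k$ throughout the window. By (2), each conditional mean, evaluated at $\theta=\theta_k$, is within $\lambda e(e^{r_k}-1)\le C\lambda r_k$ of $\nabla J(\theta_k)$. Hence $\|e_k\|\le C\sqrt{L/n}\,(1+\sqrt d\,r_k)$, which gives (i).

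**Part (ii): Arbitrary Paths.** By (1) and (2), all iterates lie within $K\sqrt{DNK}$ of $\theta_1$. As a function of the target, the estimation error is $(2+2/\lambda)$-Lipschitz. For a fixed target, $\mathbb E\tilde\varrho^2\le2D$, and Cauchy–Schwarz bounds the bias by $\lambda\mathbb E[\tilde\varrho|\varrho-1|]\le\sqrt2\lambda D$.

Apply (F) with $\ell=Cd\iota$ over a $\lambda/n$-net of targets and a $1/2$-net of unit directions. With probability at least $1-e^{-3\iota}$,
$$
\|e_k\|\le C\left(\sqrt{\frac{Dd\iota}n}+\frac{d\iota}{\lambda n}+\lambda D+\frac1n\right)\le C(\iota+\sqrt L)\sqrt{\frac{Dd}n}\le L\sqrt{\frac{Dd}n}.
$$
A union bound over $k$ completes the proof. ∎

## B. Proofs of Section 4

### B.1 Proof of Theorem 4.1

By $2$-smoothness and $\zeta\le1/4$,
$$
J(\theta_{k+1})-J(\theta_k)\ge\zeta\langle\nabla J(\theta_k),\hat g_k\rangle-\zeta^2\|\hat g_k\|^2\ge\frac\zeta2\Big(\|\nabla J(\theta_k)\|^2+\tfrac12\|\hat g_k\|^2-\|e_k\|^2\Big).
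$$
Summing over $k$ gives
$$
\sum_k\|\nabla J(\theta_k)\|^2+\frac12\sum_k\|\hat g_k\|^2\le\frac4\zeta+\sum_k\|e_k\|^2.\tag{3}
$$
On the event of Theorem 3.1, we have $\|e_k\|^2\le L^2(1+Dd\,r_k^2)/n_k$ whether or not $r_k\le1$. Each step belongs to at most $\omega$ windows, so Cauchy–Schwarz gives
$$
\sum_k\frac{r_k^2}{n_k}\le\frac{\zeta^2}N\sum_k\sum_{i=k_0}^{k-1}\|\hat g_i\|^2\le\frac{\zeta^2\omega}N\sum_k\|\hat g_k\|^2.
$$
Therefore
$$
\sum_k\|e_k\|^2\le L^2\sum_k\frac1{n_k}+L^2D\Gamma\sum_k\|\hat g_k\|^2.
$$
If $L^2D\Gamma\le1/2$, the last term is absorbed by the left side of (3). Moreover, $\sum_k1/n_k\le(2+\log\omega)K/(N\omega)$, and the complementary event contributes at most $1/(NK)$ to $\mathcal E$. This proves the first claim. For the second, insert Theorem 3.1(ii) directly into (3). ∎

### B.2 A Family of One-Step Problems

Draw a state $z$ uniformly from $\{\pm1\}^q$. The action is $a\in\{\pm1\}$, the reward is $a$, and
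$$
\pi_\theta(a\mid z)=\tfrac12\big(1+af(\theta,z)\big).
$$
Then $J(\theta)=\mathbb E_zf(\theta,z)$. If $f$ and its first two derivatives are bounded by $1/8$, Assumptions 2.1 and 2.2 hold with $D=2$.

Direct substitution gives $\hat g_k=\widehat{\mathbb E}_k[\nabla f(\theta_k,\cdot)]$, where
$$
\widehat{\mathbb E}_k[h]=\frac1{n_k}\sum_{i=k_0}^k\sum_{j=1}^Nw^k_{i,j}h(z_{i,j}),\qquad
w^k_{i,j}=\frac1{1+a_{i,j}[(1-\lambda_k)f(\theta_i,z_{i,j})+\lambda_kf(\theta_k,z_{i,j})]}.
$$
Let $\overline{\mathbb E}_k$ be the unweighted window average, and let $w^0_{i,j}$ be the weight with $\lambda_k$ replaced by $0$. Given the past and $z_{i,j}$, the mean of $w^0_{i,j}$ is $1$. Both weights are within $2\sup|f|$ of $1$, and
$$
|w^k_{i,j}-w^0_{i,j}|\le2\lambda_k|f(\theta_k,z_{i,j})-f(\theta_i,z_{i,j})|.\tag{4}
$$

### B.3 Proof of Theorem 4.2

Set
$$
q=\lfloor d/L^2\rfloor\ge L^9,\qquad\kappa=\sqrt{q/(N\omega)},\qquad\kappa_k=\sqrt{q/n_k}\in[\kappa,1/L].
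$$
Let $\mathcal Y=\{y\in\mathbb R^q:\kappa/q\le\|y\|\le1\}$, and write $\hat y=y/\|y\|$. For a unit vector $u$, let $\psi(u,z)$ be $\langle u,z\rangle/L$ clipped to $[-1,1]$.

**Part (i): Encoder and Decoder.** The Lipschitz constant of $\psi$ in $u$ grows like $\sqrt q$, so the policy cannot use it directly. We first spread its argument out in a larger space.

**Lemma B.1.** *There are a map $\Phi$ from $\mathbb R^q$ to the unit sphere of $\mathbb R^{2qL}$, with first two derivatives bounded by $e^{L/2}$, and a function $\Psi(x,z)$, twice continuously differentiable in $x$, such that:*

1. *$\Psi$ is odd in $z$ and vanishes for $\|x\|\ge2$;*
2. *$|\Psi|\le2$, $\|\nabla_x\Psi\|\le C$ and $\|\nabla_x^2\Psi\|\le CL^4$;*
3. *if $y\in\mathcal Y$ and $\|x-\Phi(y)\|\le L^{-4}$, then $|\Psi(x,z)-\psi(\hat y,z)|\le4L^{-4}$ for all $z$.*

*Proof.* We use random Fourier features (Rahimi & Recht, 2007). Let $\rho=\kappa/q^2$, draw independent $b_l\sim\mathcal N(0,4\rho^{-2}I_q)$, and set
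$$
\Phi(y)=(qL)^{-1/2}\big(\cos\langle b_l,y\rangle,\ \sin\langle b_l,y\rangle\big)_{l\le qL}.
$$
By Markov's inequality, $\max_l\|b_l\|\le\Lambda:=4q\sqrt L/\rho\le e^{C\iota}$ with probability at least $3/4$. In that case the first two derivatives are bounded by $\Lambda^2\le e^{L/2}$.

The inner product $\langle\Phi(y),\Phi(y')\rangle$ is the average of $\cos\langle b_l,y-y'\rangle$. If $\|y-y'\|\ge\rho$, its mean is at most $e^{-2}$. By Hoeffding's inequality, it exceeds its mean by $1/4$ with probability at most $e^{-qL/32}$.

Take a union bound over a $1/(10\Lambda)$-net of the differences with norm in $[\rho,2]$, which has $e^{O(q\iota)}$ points. Since $e^{-2}+\frac14+\frac1{10}<\frac12$, some realization satisfies the derivative bounds and
$$
y,y'\in\mathcal Y,\quad\|y-y'\|\ge\rho\quad\Longrightarrow\quad\|\Phi(y)-\Phi(y')\|\ge1.
$$
If instead $\|y-y'\|<\rho$, then $\|\hat y-\hat y'\|\le2/q$, so $|\psi(\hat y,z)-\psi(\hat y',z)|\le L^{-4}$. These two cases show that the $2$-Lipschitz function
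$$
h_z(x)=\min\Big\{1,\ \min_{y'\in\mathcal Y}\big[\psi(\hat y',z)+2\|x-\Phi(y')\|\big]\Big\}\in[-1,1]
$$
satisfies $|h_z(\Phi(y))-\psi(\hat y,z)|\le L^{-4}$ on $\mathcal Y$.

By Lasry & Lions (1986), a bounded $2$-Lipschitz function on a Hilbert space is uniformly within $\eta$ of a $2$-Lipschitz function with $C/\eta$-Lipschitz gradient, where $C$ is absolute. Applying this and mollifying gives a smooth $2$-Lipschitz $\tilde h_z$ within $L^{-4}$ of $h_z$, with Hessian bounded by $CL^4$.

Let $\Psi$ be $(\tilde h_z-\tilde h_{-z})/2$ times a fixed smooth radial cutoff that equals $1$ for $\|x\|\le3/2$ and $0$ for $\|x\|\ge2$. Since $\psi$ is odd in $z$, all three properties follow. ∎

**Part (ii): The Problem.** Write $\theta=(L^2s,y,x)\in\mathbb R\times\mathbb R^q\times\mathbb R^{2qL}$, leaving any remaining coordinates unused. We call $s$ the *clock*. All functions below are defined for $s\in[0,L^2)$ and extended periodically.

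Fix a smooth $\beta:\mathbb R\to[0,2]$ supported in $[0,1]$, with integral $1$. Put
$$
t=L^7(s-5),\qquad B(t)=(1-t^2)_+^3,\qquad F'(s)=1-3L^9\beta(3t+2),\qquad F(0)=0.
$$
The function $F$ is periodic, because $F'$ integrates to zero. We have $F'=1$ outside the *drop* $t\in[-2/3,-1/3]$. Define
$$
U_0=-\tfrac12(\|y\|^2+\|x\|^2),\qquad U_1=\langle y,z\rangle/q,\qquad U_2=e^{-L}\langle x,\Phi(y)\rangle,\qquad U_3=\tfrac12\|x\|^2-\tfrac14\|x\|^4.
$$
Let $\sigma(y,x)$ be a smooth radial cutoff that equals $1$ up to radius $4$ and $0$ beyond radius $5$. With $A=\kappa L^{-20}$, set
$$
f(\theta,z)=A\left[F(s)+\frac{\sigma(y,x)}L\sum_{m=0}^3\beta(s-m)U_m+\frac{L^4}\kappa B(t)\Psi(x,z)\right].
$$
The initial point is $s=6$, $y=0$, $x=0$.

Each $\sigma U_m$ and its first two derivatives are bounded by $C$. Hence $|f|\le\gamma:=L^{-15}$, and the first two derivatives of $f$ are bounded by $CAL^{18}/\kappa=CL^{-2}$. The assumptions and the claim about likelihood ratios follow.

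Let $v=\zeta AL^{-4}$. One RT-PG step is
$$
\Delta s=v\,\widehat{\mathbb E}_k[\partial_sf/A],\qquad\Delta(y,x)=vL^4\,\widehat{\mathbb E}_k[\nabla_{y,x}f/A].\tag{5}
$$
The hypothesis on $\Gamma$ is used only through
$$
\omega v=L^{-24}\sqrt{\Gamma q/d}\ge L^2.\tag{6}
$$

**Part (iii): A Good Event.** Let $\bar z_k=\overline{\mathbb E}_k[z]$.

**Lemma B.2.** *With probability at least $1/2$, the following hold for all $k\le K$.*

- *(G1) $0.9\kappa_k\le\|\bar z_k\|\le1.1\kappa_k$. Moreover, $\|\widehat{\mathbb E}_{k'}[z]-\bar z_k\|\le\kappa_k/10$ whenever $k\le k'\le\min\{K,k+\omega_k/L\}$.*
- *(G2) $\|\widehat{\mathbb E}_k[\nabla_x\Psi(x,\cdot)]\|\le L^2\kappa_k$ for all $x$.*
- *(G3) $|L\widehat{\mathbb E}_k[\Psi(x,\cdot)]-\langle\hat y,\widehat{\mathbb E}_k[z]\rangle|\le\kappa_k/20$ whenever $y\in\mathcal Y$ and $\|x-\Phi(y)\|\le L^{-4}$.*

*Proof.* Consider a family of odd functions $h$ of $z$, bounded in norm by some $H\ge L^{-4}$. Suppose it is indexed by a subset of a ball of radius $3$ in $\mathbb R^d$ and is $e^{C\iota}$-Lipschitz in the index.

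Both $h(z_{i,j})$ and $(w^0_{i,j}-1)h(z_{i,j})$ are martingale differences, bounded by $H$ and $2\gamma H$ respectively. Apply (P) on a net with $\ell=Cd\iota$, and use (4) with $\lambda_k\le\sqrt{dL/n_k}\le2L^{3/2}\kappa_k$. Except with probability $e^{-3\iota}$, uniformly in $k$ and over the family,
$$
\|\overline{\mathbb E}_kh\|\le CHL^{3/2}\kappa_k,\qquad\|\widehat{\mathbb E}_kh-\overline{\mathbb E}_kh\|\le C\gamma HL^{3/2}\kappa_k.\tag{7}
$$
We use this for three families: $\nabla_x\Psi(x,\cdot)$ with $H=C$; $\psi(u,\cdot)$ with $H=1$; and $\Psi(x,\cdot)-\psi(\hat y,\cdot)$ with $H=4L^{-4}$, over the pairs in (G3). The first family gives (G2).

Next we bound the effect of clipping. For a unit vector $u$, let
$$
Y_u=|\langle u,z\rangle-L\psi(u,z)|=(|\langle u,z\rangle|-L)_+.
$$
Hoeffding's inequality gives $\Pr(Y_u>r)\le2e^{-L^2/2-Lr}$ for $r\geq0$. Thus $\mathbb Ee^{LY_u/2}\le1+2e^{-L^2/2}\le1+1/(NK)$. The states are independent, so the window sum of $Y_u$ exceeds $2(1+\ell)/L$ with probability at most $e^{-\ell}$. Take $\ell=Cq\iota$ and a $1/(n_k\sqrt q)$-net of the sphere. Except with probability $e^{-3\iota}$, for all $k$,
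$$
\sup_u\overline{\mathbb E}_kY_u\le q/n_k\le\kappa_k/L.\tag{8}
$$
By (7) and (8), the left side of (G3) is at most $CL^{-3/2}\kappa_k+2\kappa_k/L$, which proves (G3). The same two bounds, applied to $\psi(u,\cdot)$, give $\|\widehat{\mathbb E}_k[z]-\bar z_k\|\le\kappa_k/L$.

Finally, a sum of $n$ independent states has norm in $[0.9,1.1]\sqrt{qn}$ except with probability $2e^{-cq}$, by Bernstein's inequality for its squared coordinates. Impose this on all intervals of batches, of which there are at most $K^2$. This gives the first part of (G1).

For $k'$ as in (G1), the two window sums differ by at most two intervals, each with at most $n_k/L$ states. Also $1\le n_{k'}/n_k\le1+1/L$. Hence $\|\bar z_{k'}-\bar z_k\|\le3\kappa_k/\sqrt L$, and the second part follows. ∎

**Part (iv): One Period.** We work on the event of Lemma B.2 and consider only iterations up to $K$. When $|t|\ge1$, (5) gives
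$$
\Delta s=v(1+O(1/L))\in[v/2,2v].
$$
For $s\in[5+L^{-7},L^2]$, the vectors $y$ and $x$ do not move.

Let $k_*$ be the first iteration of a new period. We assume that $\|(y,x)\|<4$ at $k_*$, and that the clock has just traversed $[6,L^2]$. Both hold the first time, and we show that they are preserved.

The traversal takes at least $L^2/(3v)$ iterations, so (6) gives $\omega_{k_*}\ge L^2/(3v)$. Thus (G1) applies to the next $L/(3v)$ iterations. This exceeds the time needed to reach $s=5$ at speed $v/2$. Write $\kappa_*=\kappa_{k_*}$, and note that $\kappa_k\le\kappa_*$ for $k\ge k_*$.

For each $m\in\{0,1,2,3\}$, the Riemann sum $\sum_k\beta(s_k-m)\Delta s_k$ over this period equals $1+O(v)$. Hence $\sum_kv\beta(s_k-m)\in[1/3,3]$. On $s\in[m,m+1]$ with $m\ne1$, the pair $(y,x)$ performs gradient ascent on $U_m$ with step sizes $h_k=vL^3\beta(s_k-m)\widehat{\mathbb E}_k[1]$. These satisfy
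$$
0\le h_k\le L^{-20},\qquad L^3/4\le\textstyle\sum_kh_k\le4L^3.
$$

*Erase ($m=0$).* Each step multiplies $(y,x)$ by $1-h_k$. Its norm ends below $4e^{-L^3/4}$.

*Read ($m=1$).* Only $y$ moves, by $vL^3\beta(s_k-1)\widehat{\mathbb E}_k[z]/q$ per step. By (G1), it ends at
$$
y_*=(T/q)(\bar z_{k_*}+\xi),\qquad T\in[L^3/3,3L^3],\qquad\|\xi\|\le\kappa_*/9.
$$
Thus $y_*\in\mathcal Y$ and $\|y_*\|\le1/2$. While (G1) applies,
$$
\langle\hat y_*,\widehat{\mathbb E}_k[z]\rangle\ge\|\bar z_{k_*}+\xi\|-\kappa_*/9-\kappa_*/10\ge0.57\kappa_*.
$$
Together with (G3), this gives
$$
\|x-\Phi(y_*)\|\le L^{-4}\quad\Longrightarrow\quad\widehat{\mathbb E}_k[\Psi(x,\cdot)]\ge\kappa_*/(2L).\tag{9}
$$

*Write ($m=2$).* Here $\Delta x=h_ke^{-L}\Phi(y)$, so $\|x\|\le5L^3e^{-L}$ throughout. Also $\|\Delta y\|\le h_ke^{-L/2}\|x\|$. Hence $y$ moves by at most $20L^6e^{-3L/2}$ in total, and $\Phi(y)$ by at most $20L^6e^{-L}$. At the end,
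$$
x=T'e^{-L}(\Phi(y_*)+\xi'),\qquad T'\in[L^3/4,4L^3],\qquad\|\xi'\|\le L^{-5}.
$$

*Amplify ($m=3$).* The direction of $x$ is unchanged, and its norm $r$ becomes $r(1+h_k(1-r^2))<1$. The ratio $r/(1-r)$ is multiplied by
$$
\frac{1+h_k(1-r^2)}{1-h_kr(1+r)}\ge1+h_k,
$$
so it ends above $e^{-L+L^3/8}$. Consequently $\|x-\Phi(y_*)\|\le3L^{-5}$ when the clock enters $t\in[-1,0)$.

*Cross ($-1\le t<0$).* Let $Q=L^{10}\kappa_*/(4\kappa)$. Here $B'(t)=6|t|(1-t^2)^2\ge0$. As long as the premise of (9) holds, the last term of $f$ contributes at least $2vQB'(t)$ to $\Delta s$. On the drop, $B'\ge1/2$ and $F$ contributes at least $-12L^9v$. Since $Q\ge L^{10}/4$, (5) and (G2) give, on the whole interval,
$$
\Delta s\ge v\big(\tfrac12+QB'(t)\big),\qquad\|\Delta x\|\le4vQB(t).
$$
Using $B\le1$ and $|t|B\le B'$, we obtain
$$
\|\Delta x\|\le4L^{-7}\min\{2Q,1/|t|\}\,\Delta t.
$$
The minimum is nondecreasing in $t$ on $[-1,0)$, so its left Riemann sums are bounded by its integral. While $t<0$, the total displacement of $x$ is therefore at most $4L^{-7}(1+\log2Q)\le4L^{-6}$. By induction, the premise of (9) persists, and the clock reaches $s\ge5$ at speed at least $v/2$.

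*Hold or leave ($0\le t\le1$).* Since $|B'(t)|\le6t$ and $|\widehat{\mathbb E}_k\Psi|\le4$,
$$
-(s-5)\le-24vL^{18}\kappa^{-1}(s-5)\le\Delta s\le L^{-12}.
$$
Thus the clock cannot return below $5$. Meanwhile $y$ is fixed, and $\|x\|\le3$ because steps have length at most $1$ and $\Psi$ vanishes for $\|x\|\ge2$. Either the clock stays in this interval for the rest of the run, or it traverses $[6,L^2]$ and starts a new period with $\|(y,x)\|<4$. This closes the induction.

**Part (v): The True Gradient.** Since $\Psi$ is odd in $z$, the last term of $f$ does not contribute to $J$. Outside the drop, therefore,
$$
\|\nabla J\|\ge L^{-2}A\,(1-C/L)\ge\kappa L^{-22}/2.
$$
Each crossing of the drop takes at most $1+L^{-7}/v$ iterations and is preceded by at least $L^2/(3v)$ iterations outside it. So at least half of the $K$ iterates lie outside the drop. The good event has probability at least $1/2$, and $q\ge d/(2L^2)$. Hence
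$$
\mathcal E\ge\frac{\kappa^2}{16L^{44}}\ge\frac d{L^{47}N\omega}.\qquad∎
$$

**Remark B.3 (Adaptive Coefficients).** The adaptive rule multiplies $w^k_{i,j}$ by $\nu_kc_i(\theta_k)$, where $c_i(\theta)=(1+\chi^2(p_\theta\|p_{\theta_i}))^{-1/2}$ and $\nu_k$ normalizes. In our problem both factors are $1+O(\gamma)$, and $c_i$ is $1$-Lipschitz.

For fixed $\theta$ and odd $h$, the terms $(c_i(\theta)w^0_{i,j}-1)h(z_{i,j})$ are martingale differences bounded by $C\gamma H$. Adding $\theta$, with $\|\theta-\theta_1\|\le K$, to the net proves (7) again; its first inequality handles the common factor $\nu_k$. The coefficients $\lambda$ enter only through the pathwise bound (4), so they may vary with the batch and the history, subject to their upper bound. The rest of the proof is unchanged.

### B.4 Proof of Proposition 4.3

Use the family of Section B.2 with $q=1$. Let $f$ depend only on the first coordinate $\vartheta$, started at $0$.

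**Part (i): Optimization Term.** Take $f=\frac18\sin(\mu\vartheta)$ with $\mu=(4\zeta K)^{-1/2}\le1$. Each step changes $\mu\vartheta$ by at most $1/(16K)$. Thus $\|\nabla J\|\ge\mu/16$ throughout the run.

**Part (ii): Noise Term.** Take $f=-\frac{c_1}2(\vartheta-z)^2$ on $[-2,2]$, cut off smoothly outside, with $c_1$ a small absolute constant. The update
$$
\vartheta_{k+1}=\vartheta_k+\zeta c_1\widehat{\mathbb E}_k[z-\vartheta_k]
$$
is a convex combination of points of $[-1,1]$. Hence $\mathcal E=c_1^2\mathbb EV/K$, where $V=\sum_{k\le K}\vartheta_k^2$.

Let $m_k$ be the window average of $w^0_{i,j}z_{i,j}$. By (4),
$$
m_k=\frac{\vartheta_{k+1}-\vartheta_k}{\zeta c_1}+\xi_k,\qquad\xi_k^2\le C\vartheta_k^2+\frac C{\omega_k}\sum_{i=k_0}^k\vartheta_i^2,
$$
so $\sum_k\xi_k^2\le C\iota V$.

Let $b=\lceil\omega/2\rceil$. The terms $w^0_{i,j}z_{i,j}$ are martingale differences with variance at least $1$. The sum $m_l+\dots+m_{l+b-1}$ combines at most $2N\omega$ of them, with deterministic coefficients that add up to $b$. Its second moment is therefore at least $b^2/(2N\omega)$. Telescoping within each sum and adding over $1\le l\le K-b$ gives
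$$
\frac{(K-b)b^2}{2N\omega}\le C(\zeta^{-2}+b^2\iota)\,\mathbb EV.
$$
Since $K-b\ge K/3$ and $\zeta^{-1}\le8b$, we get $\mathcal E\ge c/(\iota N\omega)\ge1/(LN\omega)$. ∎

## C. Proofs of Section 5

**Proof of Theorem 5.1.** For the upper bound, take $K=\lceil32/\epsilon\rceil$. By the two statements of Theorem 4.1, either of the batch sizes
$$
N=\widetilde O\big(\max\{d\omega,1/(\omega\epsilon)\}\big),\qquad N=\widetilde O\big(d/(\omega\epsilon)\big)
$$
suffices. Both can be taken to be at least $d$, and the smaller one gives the stated rate.

For the lower bound, consider an optimal pair $(N,K)$. By the upper bound, $L=O(\log(1/\epsilon))$. Proposition 4.3 gives $K\ge c/\epsilon$ (its first part also covers $K=1$) and $N\ge1/(L\omega\epsilon)$. If $d<L^{11}$, this already proves the claim up to logarithms.

Otherwise there are two cases. If $\Gamma<L^{55}$, then $N>d\omega/(16L^{55})$. If $\Gamma\ge L^{55}$, Theorem 4.2 gives $N\ge d/(L^{47}\omega\epsilon)$. Multiplying by the bound on $K$ completes the proof. ∎

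**Proof of Proposition 5.2.** Define $L$ with $D=1$, and choose $N=\widetilde O(1/(\omega\epsilon))$ with $N\omega\ge32L^2/\epsilon$. Clipping ensures $r_k\le d^{-1/2}$. On the event of Theorem 3.1(i), we thus have $\|e_k\|\le\sqrt\epsilon/4$ for all $\omega\le k\le K$. Any returned point is therefore $\epsilon$-stationary.

Consider an iteration $k\ge\omega$ that does not return. Its step has length $\ell_k=\min\{\|\hat g_k\|/4,1/(\omega\sqrt d)\}$, and it increases $J$ by at least
$$
\ell_k\big(\|\hat g_k\|-\|e_k\|-\ell_k\big)\ge\frac{\sqrt\epsilon}8\min\Big\{\frac{\sqrt\epsilon}8,\frac1{\omega\sqrt d}\Big\}.
$$
Since $|J|\le1$, the algorithm returns within $K=O(1/\epsilon+\omega\sqrt{d/\epsilon})$ iterations. Multiplying by $N$ gives the claim. ∎
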